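# A NOTE ON THE MULTIPLIERS NEEDED IN THE SUBDIFFERENTIAL FORMULA FOR COMPOSITE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

This note examines how far the union in the subdifferential formula for $g\circ G$ can be reduced. For a continuous convex function $g$ on a Banach space and compactly Lipschitzian mappings $G$ of $n$ real variables, a weak-star closed part of the subdifferential of $g$ suffices if and only if it has the same $n$-dimensional projections as the whole. For nonconvex Lipschitz $g$ on $\mathbb R^m$, $m\ge3$, an example shows that even equality of all $(m-1)$-dimensional projections does not suffice when $n\ge2$.

## 1. INTRODUCTION

For a mapping $G:X\to Y$ and a function $g$ which is Lipschitz near $y_0=G(x_0)$, the formula

$$\partial(g\circ G)(x_0)\subset\bigcup_{\lambda\in S}\partial(\lambda\circ G)(x_0)\tag{1}$$

with $S=\partial g(y_0)$ is a basic source of Kuhn-Tucker multipliers. Ioffe [5] and Jourani and Thibault [7] obtained it for the approximate subdifferential under compactness assumptions on $G$. In [8] Jourani and Thibault gave a short proof for compactly Lipschitzian mappings between reflexive spaces, and Mordukhovich and Shao [11] treated the limiting Fréchet subdifferential in Asplund spaces. All these results keep the whole set $\partial g(y_0)$. We ask how small $S$ may be if (1) is to hold for every compactly Lipschitzian $G$.

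When $X=\mathbb R^n$ and $G$ is smooth, the multipliers solve $n$ linear equations, and the theorems of Carathéodory and Dubins [3] reduce $S$. This is why John's rule [6] involves at most $n$ constraints. For nonsmooth $G$ the multipliers need not even form a convex set. The nonsmooth semi-infinite rules known to us either combine subgradients of the individual functions [9, 15], or keep the subdifferential of a Lagrangian but allow a general measure as multiplier [10].

Theorem 4 answers the question for continuous convex $g$ and weak-star closed $S\subset\partial g(y_0)$. If $\dim X=n$, then $S$ suffices exactly when it has the same $n$-dimensional projections as $\partial g(y_0)$. If $\dim X=\infty$, nothing can be removed. For arbitrary Lipschitz $g$ and $\dim X=n$, the theorem also gives a nonlinear form of Dubins' result. One consequence is John's rule with at most $n$ constraints inside the limiting subdifferential of the Lagrangian. We have not found this rule in the literature even for finitely many Lipschitz constraints.

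Section 3 shows where the description stops. For every $m\ge3$ we construct a nonconvex Lipschitz function on $\mathbb R^m$ with a subgradient whose removal changes no $(m-1)$-dimensional projection of the subdifferential, but destroys (1) for a mapping of two variables. With one variable and $Y=\mathbb R^m$ this cannot happen.

## 2. REDUCED FORMULAE FOR COMPOSITE FUNCTIONS

Throughout, $X$ and $Y$ are real Banach spaces and $B_Y$ is the closed unit ball of $Y$. The space $\mathbb R^n$, $n\ge1$, has basis $(e_i)$ and norm $\|x\|=\sum|x_i|$. We write $|\cdot|$ for the Euclidean norm.

Let $f$ be Lipschitz near $x_0$. As in [8], $x^*\in\delta_F^\varepsilon f(x)$ means that
$$\langle x^*,u-x\rangle\le f(u)-f(x)+\varepsilon\|u-x\|\quad\text{for all $u$ near $x$.}$$
The set $\partial_Ff(x_0)$ consists of the weak-star limits of sequences $x_k^*\in\delta_F^{\varepsilon_k}f(x_k)$ with $x_k\to x_0$ and $\varepsilon_k\downarrow0$. The approximate subdifferential $\partial_Af(x_0)$ (see [5]) is nonempty and weak-star compact. It equals $\partial_Ff(x_0)$ in finite dimensions, and it is the usual subdifferential when $f$ is convex.

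We call $x$ an *$\varepsilon$-critical point* of $f$ if $0\in\delta_F^\varepsilon f(x)$. On $\mathbb R^n$ one has $0\in\partial_Ff(x_0)$ if and only if, for every $\varepsilon>0$, there is an $\varepsilon$-critical point within distance $\varepsilon$ of $x_0$.

Following Thibault [14], $G$ is *compactly Lipschitzian* at $x_0$ if
$$t^{-1}(G(x+tv)-G(x))\in Q(v)+\tau(t,x,v)B_Y$$
for $x$ near $x_0$, $v$ near $0$ and $0<t\le1$. Here the sets $Q(v)$ are norm compact, $Q(0)=\{0\}$, and $Q$ is upper semicontinuous at $0$. It is also required that $\tau(t,x,v)\to0$ when $t\downarrow0$, $x\to x_0$ and $v$ either stays fixed or tends to $0$.

For $X=\mathbb R^n$ this amounts to the following property. There is a norm compact convex symmetric set $C\subset Y$ such that, for each $\varepsilon>0$, some open neighbourhood $U_\varepsilon$ of $x_0$ satisfies

$$G(u)-G(x)\in\|u-x\|\,(C+\varepsilon B_Y)\qquad(u,x\in U_\varepsilon).\tag{2}$$

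To obtain (2), fix a small $s>0$, let $C$ be the closed convex symmetric hull of the sets $s^{-1}Q(se_i)$, and pass from $x$ to $u$ one coordinate at a time. For the converse take $Q(v)=\|v\|C$. If $Y$ is finite dimensional, every Lipschitz mapping satisfies (2).

Since (2) provides a strict prederivative with compact values, the next statement is a special case of known results.

**THEOREM 1.** [5, 7] *Let $G:\mathbb R^n\to Y$ be compactly Lipschitzian at $x_0$ and let $g$ be Lipschitz near $y_0=G(x_0)$. Then*
$$\partial_F(g\circ G)(x_0)\subset\bigcup_{\lambda\in\partial_Ag(y_0)}\partial_F(\lambda\circ G)(x_0).$$

Given $g$ and $y_0$, call a set $S\subset\partial_Ag(y_0)$ *admissible for $X$* if (1) holds, with $\partial=\partial_F$, for every $G:X\to Y$ which is compactly Lipschitzian at a point $x_0$ with $G(x_0)=y_0$.

Let $K\subset Y^*$ be weak-star compact. A weak-star closed set $S\subset K$ is an *$n$-barrier* of $K$ if, for all $a_1,\dots,a_n\in Y$, the mapping
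$$\lambda\mapsto(\langle\lambda,a_1\rangle,\dots,\langle\lambda,a_n\rangle)$$
sends $S$ and $K$ onto the same set. Closed sets having the projections of a convex set in Euclidean space are studied in [2].

For $\lambda\in K$, let $d_K(\lambda)$ be the supremum of the integers $d\ge0$ for which there are linearly independent $\mu_1,\dots,\mu_d\in Y^*$ with $\lambda+\sum q_i\mu_i\in K$ whenever $|q|\le1$. If $K$ is convex, this is the dimension of the smallest face containing $\lambda$.

In the next two lemmas $G:\mathbb R^n\to Y$ is compactly Lipschitzian at $x_0$ and $x^*\in\mathbb R^n$ is fixed. We put
$$f_\lambda=\lambda\circ G-x^*,\qquad Z=\{\lambda\in Y^*:0\in\partial_Ff_\lambda(x_0)\},\qquad p(\lambda)=\max_{c\in C}\langle\lambda,c\rangle .$$
The seminorm $p$ is weak-star continuous on bounded sets. The first lemma is a uniform version of the argument behind [8, Lemma 2].

**LEMMA 2.** *Let $L\subset Y^*$ be weak-star compact. Then $L\cap Z$ is weak-star compact. If it is empty, there is $\varepsilon>0$ such that no $f_\lambda$ with $\lambda\in L$ has an $\varepsilon$-critical point within distance $\varepsilon$ of $x_0$.*

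**PROOF:** Let $\lambda\in L\setminus Z$. For some $\eta>0$, the function $f_\lambda$ has no $3\eta$-critical point near $x_0$. By (2) there is a neighbourhood $U$ of $x_0$, containing no such point, on which $f_\mu-f_\lambda$ has Lipschitz constant $p(\mu-\lambda)+\eta$ for all $\mu\in L$.

Hence $f_\mu$ has no $\eta$-critical point in $U$ when $\mu$ lies in the relatively open set $\{\mu\in L:p(\mu-\lambda)<\eta\}$. This shows that $L\setminus Z$ is relatively open. A finite covering gives the second assertion. □

The second lemma takes the place of the $n$ linear equations of the smooth case. Its proof uses a variant of the Pasch-Hausdorff envelope (see [13]).

**LEMMA 3.** *Let $\lambda_0\in Z$ and $\mu_1,\dots,\mu_d\in Y^*$, $d\ge1$. Put $\lambda(q)=\lambda_0+\sum q_i\mu_i$ and $H=(\mu_1\circ G,\dots,\mu_d\circ G)$. Suppose that $0$ is not in the convex hull of*
$$T=\{q\in\mathbb R^d:|q|=1,\ \lambda(q)\in Z\}.$$
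*Then $d\le n$. Moreover, let $D_\varepsilon$ be the set of points $x$ with $\|x-x_0\|\le\varepsilon$ such that*
$$f_{\lambda_0}(u)+|H(u)-H(x)|+\varepsilon\|u-x\|\ge f_{\lambda_0}(x)\quad\text{for all $u$ near $x$.}\tag{3}$$
*If $d=n$, then $D_\varepsilon$ is not Lebesgue null for any sufficiently small $\varepsilon>0$.*

**PROOF:** By Lemma 2 the set $T$ is compact. So there are a unit vector $e$ and $c>0$ with $\langle q,e\rangle>c$ on $T$. Apply Lemma 2 to $\{\lambda(q):|q|=1,\ \langle q,e\rangle\le c\}$. For all small $\varepsilon$ we obtain the following implication:

$$\text{if $|q|=1$ and $f_{\lambda(q)}$ has a $2\varepsilon$-critical point within $\varepsilon$ of $x_0$, then }\langle q,e\rangle>c.\tag{4}$$

Fix such an $\varepsilon$, small enough for $G$ to be Lipschitz on the ball of radius $2\varepsilon$ about $x_0$. Write $f=f_{\lambda_0}$. Since $\lambda_0\in Z$, there are $\bar x$ with $\|\bar x-x_0\|\le\varepsilon/2$ and $\rho\in(0,\varepsilon/2)$ such that
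$$f(u)\ge f(\bar x)-\tfrac\varepsilon2\|u-\bar x\|\quad\text{for }\|u-\bar x\|\le\rho .$$
For $z\in\mathbb R^d$ define
$$\varphi(z)=\min_{\|u-\bar x\|\le\rho}\bigl\{f(u)-f(\bar x)+\varepsilon\|u-\bar x\|+|H(u)-H(\bar x)-z|\bigr\}.$$
This function is Lipschitz and satisfies $0\le\varphi(z)\le|z|$. If $|z|<\varepsilon\rho/2$, every minimiser $x$ satisfies $\frac\varepsilon2\|x-\bar x\|\le|z|$, so that $\|x-\bar x\|<\rho$. The triangle inequality then gives $x\in D_\varepsilon$.

We claim that $H(D_\varepsilon)$ is not null in $\mathbb R^d$. Suppose it is. Then for almost every $z$ with $|z|<\varepsilon\rho/2$, the function $\varphi$ is differentiable at $z$ and a minimiser $x$ satisfies
$$w:=H(x)-H(\bar x)-z\ne0 .$$
Put $q=w/|w|$. The inequality $\varphi(z+h)-\varphi(z)\le|w-h|-|w|$ shows that $\nabla\varphi(z)=-q$. Expanding the Euclidean norm at $w$ in the minimality condition for $x$ gives
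$$f_{\lambda(q)}(u)\ge f_{\lambda(q)}(x)-\varepsilon\|u-x\|-o(\|u-x\|).$$
So $x$ is $2\varepsilon$-critical for $f_{\lambda(q)}$. By (4), $\langle\nabla\varphi(z),e\rangle<-c$ for almost every $z$ near $0$. Fubini's theorem and continuity yield $\varphi(te)\le-ct<0$ for small $t>0$, which contradicts $\varphi\ge0$.

This proves the claim. A Lipschitz mapping from a subset of $\mathbb R^n$ into $\mathbb R^d$ has null range when $d>n$, and it preserves null sets when $d=n$. Both assertions follow. □

These lemmas lead to the principal result of the section.

**THEOREM 4.** *Let $g:Y\to\mathbb R$ be Lipschitz near $y_0$ and let $K=\partial_Ag(y_0)$.*

(a) *The set $\{\lambda\in K:d_K(\lambda)\le n\}$ is admissible for $\mathbb R^n$.*

(b) *If $K$ is convex, every $n$-barrier of $K$ is admissible for $\mathbb R^n$.*

(c) *Let $g$ be convex and let $S\subset K$ be weak-star closed. Then $S$ is admissible for $\mathbb R^n$ if and only if it is an $n$-barrier of $K$. If $S$ is admissible for some infinite dimensional space $X$, then $S=K$.*

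**PROOF:** (a) Let $G:\mathbb R^n\to Y$ be compactly Lipschitzian at $x_0$ with $G(x_0)=y_0$, and let $x^*\in\partial_F(g\circ G)(x_0)$. By Theorem 1 and Lemma 2, the set $K\cap Z$ is nonempty and weak-star compact. Let $\lambda_0$ be an extreme point of its weak-star closed convex hull. By Milman's theorem (see [4]), $\lambda_0\in K\cap Z$.

Let $\mu_1,\dots,\mu_d$ be as in the definition of $d_K(\lambda_0)$, with $d\ge1$. For $q\in T$ the point $\lambda(q)$ belongs to $K\cap Z$ and differs from $\lambda_0$. By extremality, $0$ is not in the convex hull of $T$. Lemma 3 gives $d\le n$, and hence $d_K(\lambda_0)\le n$.

(b) Keep this notation and let $S$ be an $n$-barrier of $K$. We must show that $S$ meets $Z$.

*First case: $d_K(\lambda_0)<n$.* We show that $\lambda_0\in S$; compare Asplund [1] in finite dimensions. By convexity,
$$E=\{\mu:\lambda_0\pm t\mu\in K\text{ for some }t>0\}$$
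is a linear space of dimension $d_K(\lambda_0)$. Choose $a_1,\dots,a_{n-1}\in Y$ such that no nonzero element of $E$ vanishes on all of them. Then $\lambda_0$ is an extreme point of
$$K'=\{\lambda\in K:\langle\lambda-\lambda_0,a_i\rangle=0\text{ for }i<n\}.$$
Let $W$ be a weak-star neighbourhood of $\lambda_0$. By Choquet's lemma (see [4]) there are $a_n\in Y$ and $\alpha\in\mathbb R$ with
$$\lambda_0\in\{\lambda\in K':\langle\lambda,a_n\rangle>\alpha\}\subset W .$$
Some point of $S$ agrees with $\lambda_0$ on $a_1,\dots,a_n$, and this point lies in $W$. As $S$ is closed, $\lambda_0\in S$.

*Second case: $d_K(\lambda_0)=n$.* Take $\mu_1,\dots,\mu_n$ as above, let $M=\sup_K\|\lambda\|$, and fix a small $\varepsilon>0$. Choose a finite set $S_0\subset S$ which is $\varepsilon$-dense in $S$ for the seminorm $p$.

Apply Lemma 3 with some $\varepsilon'\le\varepsilon$ so small that $D_{\varepsilon'}\subset U_\varepsilon$. By Rademacher's theorem there is $x\in D_{\varepsilon'}$ at which $f_{\lambda_0}$, $H$ and all $f_\lambda$ with $\lambda\in S_0$ are differentiable. From (3),
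$$\langle\nabla f_{\lambda_0}(x),h\rangle+|H'(x)h|+\varepsilon\|h\|\ge0\qquad(h\in\mathbb R^n).$$
The sum rule of convex analysis provides $q$ with $|q|\le1$ such that $\lambda_1=\lambda(q)\in K$ satisfies $|\partial_if_{\lambda_1}(x)|\le\varepsilon$ for all $i$. Here $\partial_i$ denotes the partial derivative.

By (2), the quotient $t^{-1}(G(x+te_i)-G(x))$ is within $\varepsilon$ of a point of $C$ for small $t>0$. Let $a_i\in C$ be a cluster point of these points as $t\downarrow0$. Whenever $\lambda\in K$ and $f_\lambda$ is differentiable at $x$,
$$|\partial_if_\lambda(x)-\langle\lambda,a_i\rangle+x_i^*|\le M\varepsilon .$$
Choose $\lambda_2\in S$ agreeing with $\lambda_1$ on $a_1,\dots,a_n$, and then $\lambda_3\in S_0$ with $p(\lambda_3-\lambda_2)\le\varepsilon$. It follows that $|\partial_if_{\lambda_3}(x)|\le(2M+2)\varepsilon$ for all $i$.

So $x$ is a $(2M+3)\varepsilon$-critical point of $f_{\lambda_3}$, with $\lambda_3\in S$ and $\|x-x_0\|\le\varepsilon$. Since $\varepsilon$ is arbitrarily small, Lemma 2 shows that $S\cap Z\ne\emptyset$.

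(c) Sufficiency follows from (b). Suppose that $S$ is admissible for $X$ and that $\dim X\ge n$. Given $a_1,\dots,a_n\in Y$, choose linearly independent $\xi_1,\dots,\xi_n\in X^*$ and put
$$G(x)=y_0+\sum\langle\xi_i,x\rangle a_i .$$
For $\lambda\in K$, convexity of $g$ gives $\sum\langle\lambda,a_i\rangle\xi_i\in\partial_F(g\circ G)(0)$. For $\mu\in S$ one has $\partial_F(\mu\circ G)(0)=\{\sum\langle\mu,a_i\rangle\xi_i\}$. So (1) yields $\mu\in S$ which agrees with $\lambda$ on every $a_i$, and $S$ is an $n$-barrier.

If $\dim X=\infty$, this holds for every $n$. Then $S$ is weak-star dense in $K$, and so equals $K$. □

**COROLLARY 5.** *Let $I$ be a compact Hausdorff space, let $G:\mathbb R^n\to C(I)$ be compactly Lipschitzian at $x_0$, and put $h_t(x)=G(x)(t)$. Let $h$ be Lipschitz near $x_0$, and let $x_0$ be a local minimiser of $h$ subject to $h_t\le0$ for all $t\in I$. Then there are $k\le n$ indices $t_i$ with $h_{t_i}(x_0)=0$, and numbers $\alpha_0,\dots,\alpha_k\ge0$ with sum $1$, such that*
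$$0\in\partial_F\Bigl(\alpha_0h+\sum_{i=1}^k\alpha_ih_{t_i}\Bigr)(x_0).$$

**PROOF:** Add to $I$ an isolated point $t_0$ with $h_{t_0}=h-h(x_0)$. The extended mapping $G$ still satisfies (2). If $g$ is the maximum functional, then $g\circ G$ has a local minimum at $x_0$. The set $K$ consists of the Radon probability measures on $I_0=\{t:h_t(x_0)=0\}$.

Let $S$ be the weak-star compact set of those measures in $K$ which are carried by $t_0$ and at most $n$ other points. For a continuous mapping $a$ into $\mathbb R^n$, the image of $K$ under $\lambda\mapsto\int a\,d\lambda$ is the compact convex hull of $a(I_0)$. Each point of this hull lies on a segment joining $a(t_0)$ to a boundary point. By Carathéodory's theorem in a supporting hyperplane, that boundary point is a convex combination of at most $n$ points of $a(I_0)$.

Thus $S$ is an $n$-barrier, and Theorem 4(b) applies. □

**REMARK.** The number $n$ cannot be lowered in Theorem 4(a) or in Corollary 5, as the minimisation of $-\sum x_i$ subject to $x_1,\dots,x_n\le0$ shows. There need not be a least closed admissible set: any two sides of a triangle form a $1$-barrier, but its three vertices do not.

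When $g$ is the largest eigenvalue of a symmetric matrix, a multiplier of rank $r$ has $d_K(\lambda)=r(r+1)/2-1$. So for Lipschitz matrix functions of $n$ variables one may always take $r(r+1)/2\le n+1$. This is the bound known for affine data [12].

## 3. NONCONVEX OUTER FUNCTIONS

For a convex function on $\mathbb R^m$ and mappings of two variables, two-dimensional projections decide whether a closed set is admissible. The next theorem shows that without convexity even the projections of dimension $m-1$ do not guarantee it.

**THEOREM 6.** *Let $m\ge3$ and $n\ge2$. There are Lipschitz mappings $g:\mathbb R^m\to\mathbb R$ and $G:\mathbb R^n\to\mathbb R^m$ with $G(0)=0$, an isolated point $\lambda_0$ of $K=\partial_Fg(0)$, and $x^*\in\partial_F(g\circ G)(0)$ such that*

(i) *every line through $\lambda_0$ meets $S=K\setminus\{\lambda_0\}$;*

(ii) *$\lambda_0$ is the only $\lambda\in K$ with $x^*\in\partial_F(\lambda\circ G)(0)$.*

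*Thus $S$ is a $k$-barrier of $K$ for every $k<m$, but is not admissible for $\mathbb R^n$.*

**PROOF:** It suffices to treat $n=2$, since variables on which $G$ does not depend may be added. Both mappings are obtained by the standard device of placing disjoint bumps along a convergent sequence.

Say that $f$ *descends at rate $c$* at $x$ if $f(x+tv)\le f(x)-ct\|v\|$ for some $v\ne0$ and all small $t>0$. If $f$ descends at one fixed positive rate at every point, then $0\notin\partial_Ff(0)$.

For $x\in\mathbb R^2$ put $v(x)=(-1,2)$ if $x_2\ge0$, and $v(x)=(-1,-2)$ otherwise. Then
$$(x+tv(x))_1=x_1-t,\qquad\|x+tv(x)\|\ge\|x\|+t\qquad(t>0).\tag{5}$$

*The inner mapping.* Let
$$\theta(x)=\max\{x_1,\min\{1,3-2\|x\|\}\},\qquad\chi(x)=\min\{1,\max\{0,2-\|x\|\}\}.$$
We have $\theta=1$ for $\|x\|\le1$ and $\theta=x_1$ for $\|x\|\ge3$. By (5), $\theta$ descends at rate $1/3$ wherever $\|x\|\ge1$. Define $\beta:\mathbb R^2\to\mathbb R^m$ by
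$$\beta_1=\tfrac18\chi\|x\|,\quad\beta_2=0,\quad\beta_3=\theta-x_1,\quad\beta_j=\chi\,|x_2-jx_1|\quad(4\le j\le m).$$
This mapping is Lipschitz and vanishes for $\|x\|\ge3$. Its component $\beta_1$ has Lipschitz constant $1/4$.

Let $x^k=(2^{-k},0)$. Choose $r_k>0$ so that the closed balls with centre $x^k$ and radius $3r_k$ are disjoint and lie in $\{x_1>0\}$. Put
$$G(x)=(x_1,x_2,0,\dots,0)+\sum_kr_k\,\beta\bigl((x-x^k)/r_k\bigr),\qquad x^*=(-1,0).$$
Each component of the sum has the Lipschitz constant of the corresponding component of $\beta$. With the notation of Section 2, $f_\lambda(x)=x_1+\langle\lambda,G(x)\rangle$.

Let $O_k=\{x:\|x-x^k\|<r_k\}$. The function $f_{e_3}$ is constant on each $O_k$. It descends at rate $1/3$ at all other points; at the origin use the direction $-e_1$. On $O_k$ we have $G(x)=G(x^k)+\Gamma(x-x^k)$, where
$$\Gamma(x)=\bigl(x_1+\tfrac18\|x\|,\ x_2,\ -x_1,\ |x_2-4x_1|,\dots,|x_2-mx_1|\bigr).$$

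*Lines through $\lambda_0$.* The coordinate axes and the lines $x_2=jx_1$, $4\le j\le m$, divide the plane into sectors on which $\Gamma$ is linear. Let $w_1,\dots,w_J$ be the unit vectors on their bounding rays. The components of $\Gamma$ are linearly independent, as one sees from their lines of nondifferentiability. Hence the vectors $\Gamma(w_i)$ span $\mathbb R^m$.

Let $\Omega$ be the open cone of those $\mu$ for which all the numbers $\langle\mu,\Gamma(w_i)\rangle$ are nonzero and at least one is negative. For $\mu\in\Omega$, the function $\langle\mu,\Gamma\rangle$ descends everywhere at rate $\min_i|\langle\mu,\Gamma(w_i)\rangle|$. At the origin, follow a ray on which it is negative. At any other point, follow $\pm w_i$, where $w_i$ spans the ray containing the point or bounds the open sector containing it.

If in addition $\langle\mu,G\rangle$ has Lipschitz constant at most $1/6$, then $f_{e_3+\mu}=f_{e_3}+\langle\mu,G\rangle$ descends at a fixed positive rate both inside and outside the sets $O_k$. Therefore
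$$e_3+\mu\notin Z\quad\text{for all sufficiently small }\mu\in\Omega .\tag{6}$$

Put $\mu_0=e_1+e_3$, so that $\langle\mu_0,\Gamma(x)\rangle=\|x\|/8$. Let $\nu$ be a unit vector. Each affine function $t\mapsto\langle\mu_0+t\nu,\Gamma(w_i)\rangle$ is positive at $t=0$, and at least one of them is nonconstant. So $\mu_0+t\nu\in\Omega$ for some $t$, and the same $t$ works on a compact neighbourhood of $\nu$ in the unit sphere. A finite covering gives a compact set $A_0\subset\Omega$ which meets every line through $\mu_0$.

For a small $\delta>0$ put
$$\lambda_0=e_3+\delta\mu_0,\qquad A=e_3+\delta A_0 .$$
Then $A$ meets every line through $\lambda_0$, and $A\cap Z=\emptyset$ by (6). On $O_k$ the function $f_{\lambda_0}$ equals $\delta\|x-x^k\|/8$ plus a constant. So it has a local minimum at every $x^k$, and $\lambda_0\in Z$.

Let $\rho$ be four times the largest modulus of a coordinate of a point of $A\cup\{\lambda_0\}$. For $R\ge\rho$ put
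$$P=\{\lambda:\max(|\lambda_1|,|\lambda_2|)\ge R/3,\ \ |\lambda_j|\le\rho\text{ for }j\ge3\}.$$
Let $\lambda\in P$ and $s=\max(|\lambda_1|,|\lambda_2|)$. Then $f_\lambda$ differs from $\lambda_1x_1+\lambda_2x_2$ by a function with Lipschitz constant $s/4+c$, where $c$ depends only on $\rho$ and $\beta$. So $f_\lambda$ descends everywhere at rate $3s/4-c$. Fix $R$ so large that $R/4>c$. Then $P\cap Z=\emptyset$.

*The outer function.* For $y\in\mathbb R^m$ and $a\in A\cup\{\lambda_0\}$ put
$$N(y)=4R(|y_1|+|y_2|)+\rho\sum_{j\ge3}|y_j|,$$
$$g_a(y)=\max\bigl\{Ry_1,\ \min\{1+\langle a,y\rangle,\ 2-N(y)\}\bigr\}.$$
Both $|\langle a,y\rangle|$ and $R|y_1|$ are at most $N(y)/4$. Hence $g_a=Ry_1$ where $N\ge3$, while $g_a=1+\langle a,\cdot\rangle$ near $0$. Also $g_a$ has Lipschitz constant $\rho$ in each variable $y_j$, $j\ge3$.

Let $\lambda\in\delta_F^\varepsilon g_a(y)$. There are two possibilities.

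If $1+\langle a,y\rangle\le2-N(y)$, then $N(y)\le4/3$ and $1+\langle a,y\rangle\ge2/3>Ry_1$. So $g_a\le1+\langle a,\cdot\rangle$ near $y$, with equality at $y$. Every coordinate of $\lambda-a$ then has modulus at most $\varepsilon$.

Otherwise $g_a=\max\{Ry_1,2-N\}$ near $y$. By (5), it descends at rate $R/3$ in a direction involving only the first two coordinates. Hence $\max(|\lambda_1|,|\lambda_2|)\ge R/3-\varepsilon$.

The points $y^k=G(x^k)$ tend to $0$ and have first coordinate $2^{-k}$. Choose $s_k>0$ so that the sets $V_k=\{y:N(y-y^k)\le3s_k\}$ are disjoint and lie in $\{y_1>0\}$. Choose a sequence $(a_k)$ in $A\cup\{\lambda_0\}$ all of whose tails are dense in that set. As $\lambda_0\notin A$, we have $a_k=\lambda_0$ infinitely often. Define
$$g(y)=Ry^k_1+s_k\,g_{a_k}\bigl((y-y^k)/s_k\bigr)\quad\text{on }V_k,\qquad g(y)=Ry_1\quad\text{elsewhere.}$$

The function $g$ is Lipschitz, with constant $\rho$ in each $y_j$, $j\ge3$. It is affine with gradient $a_k$ near $y^k$. The preceding alternative applies at every $y\neq0$, and at $0$ the function descends at rate $R$ in the direction $-e_1$. Passing to limits, we obtain
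$$A\cup\{\lambda_0\}\subset K\subset A\cup\{\lambda_0\}\cup P .$$
The closed set $A\cup P$ misses $Z$, and $\lambda_0\in Z$. So $\lambda_0$ is isolated in $K$, and (i) and (ii) hold.

When $a_k=\lambda_0$, the function $g\circ G-x^*$ differs from $f_{\lambda_0}$ by a constant near $x^k$, and so has a local minimum there. Hence $x^*\in\partial_F(g\circ G)(0)$. Finally, an affine subspace through $\lambda_0$ given by fewer than $m$ equations contains a line through $\lambda_0$, and so meets $S$. □

Two variables are necessary for such an example. In the next proof we use the sum rule and the upper semicontinuity of $\partial_F$ for Lipschitz functions in finite dimensions (see [13]).

**PROPOSITION 7.** *Let $g:\mathbb R^m\to\mathbb R$ be Lipschitz near $y_0$. Then every $1$-barrier $S$ of $K=\partial_Fg(y_0)$ is admissible for $\mathbb R$.*

**PROOF:** Let $G$ have Lipschitz constant $\ell$ near $x_0=0$, with $G(0)=y_0$. Let $x^*\in\partial_F(g\circ G)(0)$, and suppose that $S\cap Z=\emptyset$. Take $\varepsilon$ from Lemma 2 with $L=S$, so small that $G$ is Lipschitz on $(-\varepsilon,\varepsilon)$. Derivatives below are taken at points where $G'$ exists.

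For $\lambda\in S$ we have $|f_\lambda'|\ge\varepsilon$ on $(-\varepsilon,\varepsilon)$. Also $f_\lambda$ has no local minimum there, so it is quasiconcave and hence monotone on some interval $(0,r_\lambda)$. On that interval $f'_\mu$ has the sign of $f'_\lambda$ for all $\mu$ near $\lambda$, because $G'$ is bounded. By compactness there is $r\in(0,\varepsilon)$ such that each $f_\lambda'$, $\lambda\in S$, has constant sign on $(0,r)$.

Let $W$ be the convex hull of $\{G'(x):0<x<r\}$. Then $|\langle\lambda,a\rangle-x^*|\ge\varepsilon$ for $a\in W$ and $\lambda\in S$. By the barrier property this holds for all $\lambda\in K$. As $W$ is convex, the sign of $\langle\lambda,a\rangle-x^*$ does not depend on $a$. The same argument applies to the left of $0$. Consequently, after decreasing $r$ if necessary, $\partial_Ff_\lambda(x)$ misses $(-\varepsilon/2,\varepsilon/2)$ for $0<|x|<r$ and all $\lambda$ in a neighbourhood of $K$.

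That neighbourhood contains $\partial_Fg(y)$ for $y$ near $y_0$. Put $F_z(x)=g(G(x)+z)-x^*x$ and fix $0<\eta<\varepsilon/4$. By Theorem 1 and the sum rule, we may decrease $r$ so that, for small $z$, the function $F_z$ has no $2\eta$-critical point with $0<|x|<r$.

Since $0\in\partial_FF_0(0)$, the point $0$ itself must be $\eta$-critical for $F_0$. So $0$ is the unique minimiser of $F_0+2\eta|\cdot|$ on some interval $[-r',r']$ with $r'<r$. For small $z$, the function $F_z+2\eta|\cdot|$ then attains its minimum on this interval at an interior point. That point is $2\eta$-critical for $F_z$, and therefore equals $0$. Thus
$$g(G(x)+z)-x^*x+2\eta|x|\ge g(y_0+z)\quad\text{for all small $x$ and $z$.}$$

Given $\lambda\in K$, choose $y$ close to $y_0$ with $\lambda\in\delta_F^\eta g(y)$, and take $z=y-G(x)$. For small $x$ we get
$$g(y)-x^*x+2\eta|x|\ge g\bigl(y-(G(x)-y_0)\bigr)\ge g(y)-\langle\lambda,G(x)-y_0\rangle-\eta\ell|x| .$$
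So $0$ is $(2+\ell)\eta$-critical for $f_\lambda$. As $\eta$ is arbitrarily small, $\lambda\in Z$. Hence $K\subset Z$, which contradicts $S\cap Z=\emptyset$ because $S$ is nonempty. □

**COROLLARY 8.** *The following are equivalent:*

(i) *for every Lipschitz function $g$ on $\mathbb R^m$ and every $y_0$, each $n$-barrier of $\partial_Fg(y_0)$ is admissible for $\mathbb R^n$;*

(ii) *$n=1$ or $m\le n$.*

**PROOF:** If $m\le n$, the only $n$-barrier is the whole subdifferential, and Theorem 1 applies. The case $n=1$ is Proposition 7, and the case $2\le n<m$ is Theorem 6. □

**REMARK.** By Theorem 1, the set $S$ of Theorem 6 does satisfy (1) for every continuously differentiable mapping of fewer than $m$ variables. So for nonconvex $g$ admissibility cannot be tested on smooth mappings, whereas for convex $g$ and weak-star closed $S$ affine mappings are enough. We do not have a description of all admissible sets in the nonconvex case.
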